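# Sharp Learning Curves for FedAvg with Heterogeneous Signals through Feature Learning Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature learning theory explains Federated Averaging (FedAvg) by comparing how fast a network learns signal and memorizes noise. For clients with different signals, existing guarantees need a weak signal and short local training, and they leave a gap between benign and harmful overfitting. We study the two-layer ReLU convolutional neural network (CNN) of Huang et al. (2024) and determine the test error of every client after $R$ rounds of $E$ local steps, up to absolute constants in the exponent. The step size need not shrink with $E$, and the signal may be arbitrarily strong. In a window of initialization scales we also obtain the training loss and test error with exact constants. The formulas reveal a transition in the number of rounds: FedAvg can fit all the data while a minority client has constant test error, and further communication removes that error.

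## 1 Introduction

In Federated Learning (FL), clients train a common model without pooling their data. FedAvg (McMahan et al., 2017) does this by alternating local gradient steps with averaging. A client deciding whether to join needs to know how its test error depends on the other participants and on the communication schedule.

Huang et al. (2024) addressed this question for a CNN and $K$ clients, each with $\bar n$ samples made of a signal patch and a noise patch. If $\chi_k$ clients hold the signal of client $k$, their main theorem bounds its test error at some iterate by
$$\exp\Big(-\Omega\Big(\frac{\bar n\chi_k^2\|\boldsymbol\mu\|^4}{K\sigma_p^4d}\Big)\Big).\tag{1}$$
The theorem assumes a step size proportional to $1/E$ and a weak signal, $K^2\bar n\|\boldsymbol\mu\|^2\lesssim\sigma_p^2d$. It has no matching lower bound, and (1) does not depend on the schedule.

We remove both restrictions and prove matching bounds. Our contributions are as follows.

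- **Generalization.** We find the test error exponent of each client as an explicit function of the schedule, signal strength, heterogeneity, width and initialization (Theorem 4.4). It reduces to (1) for weak signals and small initialization, and can otherwise differ from (1) polynomially.
- **Convergence.** We bound the training loss of the last iterate from both sides (Theorem 4.3). Loss $\epsilon$ is reached in $O(K\log\log(1/\epsilon))$ rounds, where the earlier guarantee uses $\tilde\Omega(K\bar nm/\epsilon)$ rounds at width $m$.
- **Exact curves.** In a window of initialization scales, one scalar recursion gives the asymptotic training loss and test error (Theorem 4.5).
- **A threshold in communication.** We exhibit federations in which a minority client generalizes only after about $K^{7/8}\log K$ rounds, although one round can fit the data (Corollary 4.8).

## 2 Related Work

**Federated Learning.** Crawshaw et al. (2025) prove that local steps accelerate linear logistic regression. Like them, we integrate the local logistic flow through the function $z+e^z$. Bao et al. (2024) study the generalization benefit of local steps in a different feature model.

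**Feature Learning Theory.** The signal-noise decomposition is due to Cao et al. (2022). Kou et al. (2023) found the threshold for centralized ReLU CNNs. We borrow three of their ideas: active filters stay active, loss derivatives stay balanced (see also Chatterji & Long, 2021), and Gaussian concentration bounds the test error. Our lower bound uses the reflection $\boldsymbol\xi\mapsto-\boldsymbol\xi$, which also appears in this line of work. Sagawa et al. (2020) and Xu & Chen (2025) relate memorization to minority error in centralized training.

**Theoretical Analysis of FL.** Two later papers are closest to ours. Jhunjhunwala et al. (2025) treat one weak signal with label skew. Their step size does not shrink with $E$, but their round bound has a term proportional to $\epsilon^{-1}\log(E/\epsilon)$. Li et al. (2026) extend Huang et al. (2024) to gossip networks and keep the weak-signal assumption. Their conditions for small and for constant test error at a fitted iterate differ by a factor of at least $K/\chi_k$ in $\|\boldsymbol\mu\|^4$. For FedAvg, Theorem 4.4 leaves no such gap.

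## 3 Preliminary

### 3.1 Notations

The letter $C$ denotes a large absolute constant that may change between lines. The symbols $\lesssim,\gtrsim,\asymp$ and $O(\cdot)$ hide absolute constants. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\Phi$ for the standard normal distribution function.

### 3.2 Data Model

There are $J\le d/2$ orthogonal signals $\boldsymbol\mu^{(1)},\dots,\boldsymbol\mu^{(J)}\in\mathbb R^d$ of common norm $\|\boldsymbol\mu\|>0$. Let $\Pi$ project onto their orthogonal complement, of dimension $D=d-J$. Client $k\in[K]$ holds one signal $\boldsymbol\mu_k$, and we condition on this assignment. Write $k'\sim k$ if $\boldsymbol\mu_{k'}=\boldsymbol\mu_k$, and let $\chi_k=|\{k':k'\sim k\}|$.

A sample from $\mathcal D_k$ has a uniform label $y\in\{\pm1\}$ and input $\mathbf x=[y\boldsymbol\mu_k,\boldsymbol\xi]$, with independent noise $\boldsymbol\xi\sim\mathcal N(0,\sigma_p^2\Pi)$. Each client draws $\bar n$ independent samples, and $n=K\bar n$. Let $I_k\subset[n]$ index the samples of client $k$, and let $I_{k,y}$ index those with label $y$. The *class* $I^{c,y}$ consists of all samples with signal $c$ and label $y$.

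### 3.3 Neural network model

With $\sigma(z)=\max\{z,0\}$, the network is
$$f(\mathbf W,\mathbf x)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\big[\sigma(\langle\mathbf w_{j,r},\mathbf x^{(1)}\rangle)+\sigma(\langle\mathbf w_{j,r},\mathbf x^{(2)}\rangle)\big].$$
All clients start from the same independent filters $\mathbf w^0_{j,r}\sim\mathcal N(0,\sigma_0^2\mathbf I)$.

### 3.4 Objective function and FedAvg

Let $\ell(z)=\log(1+e^{-z})$ and $L_{\mathcal S_k}(\mathbf W)=\bar n^{-1}\sum_{i\in I_k}\ell(y_if(\mathbf W,\mathbf x_i))$. In each round, client $k$ starts from the server weights and takes $E$ gradient steps of size $\eta$ on $L_{\mathcal S_k}$. The server then averages the $K$ results. Its weights after $R\ge1$ rounds are $\overline{\mathbf W}^{(R)}$. The test error is $L^{0-1}_{\mathcal D_k}(\mathbf W)=\mathbb P_{\mathcal D_k}[yf(\mathbf W,\mathbf x)<0]$.

## 4 Main Results

### 4.1 Coefficient Dynamics for Federated Learning

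Define
$$s=\frac{\|\boldsymbol\mu\|^2}{\sigma_p^2D},\quad a=\bar ns,\quad h=\frac{\eta\sigma_p^2D}{\bar nm},\quad\lambda=\frac{h(1+a)}2,\quad\tau=\lambda E,\quad\nu=\sigma_0\sigma_p\sqrt D.$$
Thus $a$ measures the signal available to one client, $\lambda$ is the normalized step size, and $\tau$ is the local training time per round. Put $b_{c,j,r}=\langle\mathbf w_{j,r},j\boldsymbol\mu^{(c)}\rangle$, $g(z)=1/(1+e^z)$ and $g_i=g(y_if(\mathbf W,\mathbf x_i))$.

A *model* is any server or local iterate. We attach coefficients to every model. They start at zero and are averaged together with the weights. A step of client $k$, whose signal is $c$, makes the following increments for $i\in I_k$ and no others:
$$\begin{aligned}
\alpha_i&\mathrel{+}=hg_i,&\rho_{j,r,i}&\mathrel{+}=hg_i\mathbb 1(\langle\mathbf w_{j,r},\boldsymbol\xi_i\rangle>0),\\
\gamma^+_{c,j,r}&\mathrel{+}=hs\mathbb 1(b_{c,j,r}>0)\sum_{i'\in I_{k,j}}g_{i'},\quad&\gamma^-_{c,j,r}&\mathrel{+}=hs\mathbb 1(b_{c,j,r}<0)\sum_{i'\in I_{k,-j}}g_{i'}.
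\end{aligned}\tag{2}$$

**Lemma 4.1.** *Almost surely, every model satisfies*
$$\mathbf w_{j,r}=\mathbf w^0_{j,r}+j\sum_c(\gamma^+_{c,j,r}+\gamma^-_{c,j,r})\frac{\boldsymbol\mu^{(c)}}{\|\boldsymbol\mu\|^2}+\mathbf u_{j,r},\qquad\mathbf u_{j,r}=\sum_ijy_i\rho_{j,r,i}\frac{\boldsymbol\xi_i}{\sigma_p^2D}.$$

### 4.2 Learning curves of FedAvg

The central quantity is
$$\theta_k=\frac{1+\chi_ka}{K(1+a)}\in[1/K,1].$$
It describes the fraction of a client's local gain in margin that survives averaging. Let $H(p)=\min\{p\log(1+\tau),\log(1+p\tau)\}$ and define
$$z_k=H(\theta_kR),\qquad\rho_k=\frac{z_k}{1+\chi_ka},\qquad\gamma_k=\chi_ka\rho_k.\tag{3}$$
These will be the orders of the training margin, its memorized part and its signal part. Also put
$$B=H(R/K)\le\log(1+\tau R/K),\qquad\kappa=\frac1K\sum_k\frac{\theta_{\max}}{\theta_k}\le\min\{J,1+Ka\}.$$
The bound $\kappa\le J$ follows from $\theta_{\max}/\theta_k\le K/\chi_k$.

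**Assumption 4.2.** *For a sufficiently large absolute constant $A$:*

1. *$d\ge An^2(\kappa+B)^2\log d$.*
2. *$\bar n\ge A\log d$ and $A\log d\le m\le d$.*
3. *$\lambda\le1$ and $0<\sigma_0\le(A\sqrt{\log d})^{-1}\min\{(\sigma_p\sqrt d)^{-1},\|\boldsymbol\mu\|^{-1}\}$.*

The schedule enters only through the logarithmic quantity $B$. Condition 1 is the usual $d=\tilde\Omega(n^2)$ when the signal is weak. When $J$ is bounded, it is this same condition at every signal strength.

**Theorem 4.3** (Convergence of FedAvg). *Let $R_0$ be the least integer $q\ge0$ with $(1-1/K)^q\log(1+\tau)\le1$, and let*
$$\Lambda=(1+\tau)^{1-(1-1/K)^R}+\frac\tau K(R-R_0)_+.$$
*Under Assumption 4.2, with probability at least $1-1/d$, every client satisfies*
$$(C\Lambda)^{-(1+3\chi_ka)}\le L_{\mathcal S_k}(\overline{\mathbf W}^{(R)})\le C/\Lambda.$$

The two bounds agree up to a constant factor when $\chi_ka\log(2\Lambda)\lesssim1$. Our main theorem needs no such condition.

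**Theorem 4.4** (Generalization of FedAvg). *Let*
$$Q_k=\frac{\gamma_k^2}{V^2},\qquad V^2=\frac{\bar n}D\sum_{k'=1}^K\rho_{k'}^2+\frac{\nu^2}m.$$
*Under Assumption 4.2, with probability at least $1-1/d$,*
$$C^{-1}e^{-CQ_k}\le L^{0-1}_{\mathcal D_k}(\overline{\mathbf W}^{(R)})\le Ce^{-Q_k/C}$$
*for every $k$ with $z_k\ge1$. If $s\le1/\log d$, the bounds hold for every $k$.*

The condition $z_k\ge1$ holds as soon as the client's training loss is below a small absolute constant (Appendix B.2). So the theorem covers fitted models at every signal strength.

For exact constants, let $\psi(z)=z+e^z$, and let $z_k^*=z_k^*(R)$ be given by
$$z^*_k(0)=0,\qquad z^*_k(q+1)=(1-\theta_k)z^*_k(q)+\theta_k\psi^{-1}\big(\psi(z^*_k(q))+\tau\big).\tag{4}$$
Define $\rho_k^*$ and $\gamma_k^*$ from $z_k^*$ as in (3), and put $M=\log d+\log(1+\tau R)$.

**Theorem 4.5** (Exact learning curves). *Let $d\to\infty$ along instances satisfying Assumption 4.2 and*
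$$\bar n,m\ge M^{10},\qquad\lambda,\ \nu,\ \sigma_0\|\boldsymbol\mu\|\le M^{-4},\qquad\nu\ge nM^6/\sqrt d.\tag{5}$$
*With probability tending to one, $L_{\mathcal S_k}(\overline{\mathbf W}^{(R)})=(1+O(1/M))\,\ell(z_k^*)$ for all $k$. If also $\min_k\rho_k^*\ge M(\nu+h)$, then, uniformly in $k$,*
$$L^{0-1}_{\mathcal D_k}(\overline{\mathbf W}^{(R)})=\Phi\Big(-\frac{\gamma_k^*}{V_*}\Big)+o_{\mathbb P}(1),\qquad V_*^2=\frac{\bar n}{4D}\sum_{k'}\rho_{k'}^{*2}+\Big(1-\frac1\pi\Big)\frac{\nu^2}m.$$

Up to logarithmic factors, the range of $\sigma_0$ in (5) is the one assumed by Huang et al. (2024).

### 4.3 How much communication FedAvg needs

**Corollary 4.6** (Weak signals). *If $Ka\le1$, then Theorem 4.4 applies to every client, with*
$$Q_k\asymp\frac{\bar n\chi_k^2\|\boldsymbol\mu\|^4}{K\sigma_p^4d}\Big(1+\frac{\sigma_0^2\sigma_p^2d^2}{mnB^2}\Big)^{-1}.$$

In this regime the exponent in (1) has the right order exactly when $\sigma_0\lesssim B\sqrt{mn}/(\sigma_pd)$. Huang et al. (2024) assume $\sigma_0\ge\tilde\Theta(n)/(\sigma_pd)$, so their bound needs the correction factor when $m$ is much smaller than $n$. The factor comes from the initial weights, which their Equation (31) omits.

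**Corollary 4.7** (Rounds for fitting). *Let $K\ge2$, let $\epsilon$ be sufficiently small, and consider schedules satisfying Assumption 4.2, on the event of Theorem 4.3. Average training loss $\epsilon$ is reached with $R=O(K\log\log(1/\epsilon))$ rounds and $ER=O(K/(\lambda\epsilon))$ steps. If $Ka\log(1/\epsilon)\le1$, this order of steps is necessary, and any schedule achieving it needs $\Omega(K\log\log(1/\epsilon))$ rounds.*

Beyond weak signals, the schedule also changes the test error. Suppose the initialization term in $V^2$ is negligible. Local training is the case $K=1$, and has exponent $Q_{\rm loc}=a^2D/\bar n$. Substituting (3) gives
$$\frac{Q_k}{Q_{\rm loc}}\asymp\frac{\chi_k^2}K\quad\text{if }R=1,\qquad\frac{Q_k}{Q_{\rm loc}}\asymp\frac{\chi_k^2(1+\chi_ka)^{-2}}{\sum_{k'}(1+\chi_{k'}a)^{-2}}\quad\text{if }R,\tau\ge K.$$
After many rounds, a group of $\chi$ clients sharing a signal contributes $\chi/(1+\chi a)^2$ to the denominator. This decreases once $\chi>1/a$. A large group comes to fit its data through its shared signal, so it adds less noise to the common model. This effect can decide whether another client generalizes.

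**Corollary 4.8** (Rounds for generalizing). *Let $K\to\infty$ and $J=2$. Client 1 holds one signal and all other clients hold the second. Take*
$$\bar n=m=\lceil\log^2K\rceil,\quad d=\lceil K^{9/4}\rceil,\quad a=K^{-3/4},\quad\lambda=1,\quad\sigma_0=1/(\sigma_pd^2).$$
*Let $1\le R\le K$, $K\le E\le K^{3K/R}$ and $R_*=K^{7/8}\log K$. With probability at least $1-1/d$:*

1. *If $R\le R_*$, the test error of client 1 is at least an absolute constant.*
2. *If $R/R_*\to\infty$, that error tends to zero.*
3. *For every such $R$, the choice $E=\lceil K^{2K/R}\rceil$ gives every client training loss $O(1/K)$.*

In this example the exponent in (1) tends to zero, so it does not detect the transition.

## 5 Proof Sketch

### 5.1 Iterative analysis of Coefficients for Convergence

When $\tau$ is large, loss derivatives change greatly within one round and need not be comparable across clients. We therefore balance them only within each set $I_{k,y}$. This suffices to integrate a round: a margin $Z$ gains about $\log(1+\tau e^{-Z})$ locally. Across clients we compare the cumulative masses $\alpha_i$ instead.

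A fraction of order $1/(1+a)$ of the local gain is memorization, which averaging multiplies by $1/K$. A fraction of order $a/(1+a)$ is signal, which averaging multiplies by about $\chi_k/K$. Adding the two gives $\theta_k$.

**Lemma 5.1.** *Under Assumption 4.2, with probability at least $1-1/d$, the model $\overline{\mathbf W}^{(R)}$ satisfies*
$$\alpha_i\asymp\frac1m\sum_r\rho_{y_i,r,i}\asymp\rho_k\qquad(k\in[K],\ i\in I_k).$$

### 5.2 Test error analysis for generalization

A test margin is a signal term of order $\gamma_k$ plus a function of the fresh noise. That function has Lipschitz constant $O(V)$ in the underlying standard Gaussian, which gives the upper bound. Its odd part is linear with standard deviation of order $V$, which gives the lower bound.

## 6 Conclusion

We determined how the test error of each FedAvg client depends on the schedule and on the other clients. Communication helps a minority client by reducing the memorization of the majority.

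The analysis assumes full gradients, full participation, equal sample sizes, $m\le d$ and $d\gtrsim n^2$. Our condition $\lambda\le1$ excludes some steps allowed by Huang et al. (2024) when $K\gg\bar nmE$. Exact constants are proved only under the conditions of Theorem 4.5. We report no experiments.

## A Complete Proof for Coefficient Iteration

*Proof of Lemma 4.1.* Fix the data and one of the finitely many sequences of activation patterns. Each preactivation is then an analytic function of $\mathbf W^0$, equal to a nonzero linear function plus a bounded one. Its zero set is therefore null, so almost surely no training preactivation vanishes.

A local step adds to $\mathbf w_{j,r}$ the vector
$$\frac\eta{\bar nm}\sum_{i\in I_k}g_i\big[\mathbb 1(jy_ib_{c,j,r}>0)\,j\boldsymbol\mu^{(c)}+\mathbb 1(\langle\mathbf w_{j,r},\boldsymbol\xi_i\rangle>0)\,jy_i\boldsymbol\xi_i\big].$$
This agrees with (2), and averaging is linear. ∎

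We use Gaussian concentration in the following form (Boucheron et al., 2013, Theorem 5.6). An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$.

The signal part of a margin is
$$\Gamma_{c,y}=\frac1m\sum_r\big[\sigma(b_{c,y,r})-\sigma(-b_{c,-y,r})\big].$$
A superscript $0$ denotes the value at initialization. Put $\mathbf v^0=m^{-1}\sum_{j,r}j\Pi\mathbf w^0_{j,r}$, $\delta=C\sqrt{\log d/d}$ and $\beta=C\sqrt{\log d}\max\{\nu,\sigma_0\|\boldsymbol\mu\|\}$. For large $A$ we have $\beta\le C/A\le1$ and $(n+1)\delta\le1/2$.

**Lemma A.1.** *With probability at least $1-1/d$, the following hold.*

1. *The vectors $\boldsymbol\xi_i/(\sigma_p\sqrt D)$, together with either all $\Pi\mathbf w^0_{j,r}/(\sigma_0\sqrt D)$ or the single vector $\mathbf v^0/(\sigma_0\sqrt{2D/m})$, have Gram matrix entrywise within $\delta$ of the identity.*
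2. *$|\langle\mathbf w^0_{j,r},\boldsymbol\xi_i\rangle|\le C\nu\sqrt{\log d}\le\beta$ and $|b^0_{c,j,r}|\le\beta$.*
3. *$|I_{k,y}|/\bar n=\frac12+O(\sqrt{\log d/\bar n})$. The fractions of $r$ with $b^0_{c,j,r}>0$, and with $\langle\mathbf w^0_{y_i,r},\boldsymbol\xi_i\rangle>0$, are $\frac12+O(\sqrt{\log d/m})$. All these fractions lie in $[1/3,2/3]$.*
4. *$\|\mathbf W^0\|\lesssim\sigma_0\sqrt d$, $\ \big|m^{-1}\sum_{j,r}j\|\Pi\mathbf w^0_{j,r}\|\big|\lesssim\sigma_0\sqrt{\log d/m}$, and $|\Gamma^0_{c,y}|\lesssim\nu\sqrt{s\log d/m}$.*

*Proof.* Each family in item 1 consists of independent $\mathcal N(0,\Pi/D)$ vectors, so Bernstein's inequality applies. Item 2 follows from item 1 and Gaussian tails. Item 3 is Hoeffding's inequality.

For item 4, a standard Gaussian $d\times2m$ matrix has expected norm at most $\sqrt d+\sqrt{2m}$. The other two quantities are centered, with Lipschitz constants $\sigma_0\sqrt{2/m}$ and $\sigma_0\|\boldsymbol\mu\|\sqrt{2/m}$, and $\sigma_0\|\boldsymbol\mu\|=\nu\sqrt s$. Apply Gaussian concentration. A union bound over $O(d^2)$ events completes the proof. ∎

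We work on this event from now on. For a model and a sample $i\in I^{c,y}$, define
$$P_i=\frac1m\sum_r\rho_{y,r,i},\qquad Z_i=P_i+\frac1m\sum_r\gamma^+_{c,y,r},\qquad S=\sum_{i'}\alpha_{i'}.$$
These quantities are nonnegative and linear in the coefficients, so the server averages them exactly.

**Lemma A.2.** *Every model satisfies $\gamma^-_{c,j,r}\le\beta+2\lambda$ and*
$$|y_if(\mathbf W,\mathbf x_i)-Z_i|\le5\beta+2\lambda+2\delta S.$$
*In particular, if $\delta S\le1$, then $g_i\asymp\ell(y_if(\mathbf W,\mathbf x_i))\asymp e^{-Z_i}$.*

*Proof.* Since $b=b^0+\gamma^++\gamma^-$, the coefficient $\gamma^-$ grows only while it is less than $\beta$. One step adds at most $ha\le2\lambda$, and averaging preserves the bound. Hence $|\sigma(b_{c,y,r})-\gamma^+_{c,y,r}|\le2\beta+2\lambda$ and $\sigma(-b_{c,-y,r})\le\beta$.

Lemma A.1 and $0\le\rho_{j,r,i}\le\alpha_i$ give
$$\big|\langle\mathbf w_{j,r}-\mathbf w^0_{j,r},\boldsymbol\xi_i\rangle-jy_i\rho_{j,r,i}\big|\le\delta S.\tag{6}$$
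So $\sigma(\langle\mathbf w_{j,r},\boldsymbol\xi_i\rangle)$ is within $\beta+\delta S$ of $\rho_{j,r,i}$ if $j=y_i$, and of $0$ otherwise. Add the four errors. ∎

**Lemma A.3.** *Let $\varphi(x)=\log(1+\tau e^{-x})$, $\theta\in(0,1]$ and $F(x)=x+\theta\varphi(x)$. Set $x_0=0$ and $x_{q+1}=F(x_q)$.*

1. *If $u_0\ge0$ and $u_{q+1}\ge F(u_q)$ for all $q$, then $u_q\ge x_q$. The same holds with all inequalities reversed.*
2. *$H(\theta q)/2\le x_q\le H(\theta q)$.*
3. *If $\theta=1/K$, then $e^{x_R}\asymp\Lambda$.*

*Proof.* (1) Since $-1<\varphi'<0$, the map $F$ is increasing on $\mathbb R$.

(2) Put $p=\theta q$ and $x=x_q$. Since $\varphi$ decreases, $p\varphi(x)\le x\le p\varphi(0)$. Bernoulli's inequality gives $e^{x_{q+1}}-e^{x_q}\le\theta\tau$. Together these yield $x\le H(p)$.

If $p\le1$, the inequality $\varphi(x)\ge\varphi(0)-x$ gives $x\ge p\varphi(0)/2$. If $p\ge1$, then $e^x-1\ge p(e^{x/p}-1)\ge p\tau e^{-x}$, so $e^{2x}\ge1+p\tau$.

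(3) Put $u_q=\varphi(0)-x_q$ and $\bar u_q=(1-\theta)^q\varphi(0)$. From $\varphi(x_q)\ge u_q$ we get $u_q\le\bar u_q$. When $u_q\ge0$ we also have $\varphi(x_q)\le u_q+1$. Induction then gives $u_q\ge\bar u_q-1$ for $q\le R_0$. This proves the claim for $R\le R_0$ and shows $e^{x_{R_0}}\asymp1+\tau$.

For $q\ge R_0$ we have $\tau e^{-x_q}\le e$, and therefore
$$\frac{\theta\tau}{1+e}\le\theta e^{x_q}\varphi(x_q)\le e^{x_{q+1}}-e^{x_q}\le\theta\tau.$$
Sum over $q$. ∎

## B Complete Proof for Coefficient Dynamics

### B.1 Signal learning and noise memorization

*Proof of Lemma 5.1.* Call a local model of client $k$ *regular* if
$$\delta S\le1\quad\text{and}\quad\delta S\le\alpha_i\ \text{ for all }i\in I_k.$$
The server model counts as a local model of every client. The initial model is regular because $S=0$. We assume that all steps so far were taken from regular models, and show that the resulting models are regular. No constant below depends on $A$. A superscript $(q)$ refers to the server after $q$ rounds.

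**Step 1: activations.** Suppose $\langle\mathbf w^0_{y_i,r},\boldsymbol\xi_i\rangle>0$. If $\rho_{y_i,r,i}=\alpha_i$ in a regular model of the client holding $i$, then (6) shows that this filter is active on $\boldsymbol\xi_i$. The equality therefore survives the step. It also survives averaging and the steps of other clients.

Filters with $b^0_{c,y,r}>0$ always have $b_{c,y,r}>0$. So for $i\in I_{k,y}$, a step of client $k$ increases $P_i$ by between $1/3$ and $1$ times $hg_i$. It increases $Z_i-P_i$ by between $1/3$ and $1$ times $hs\sum_{i'\in I_{k,y}}g_{i'}$. Consequently,
$$\frac{\alpha_i}3\le P_i\le\alpha_i,\qquad\frac s3\sum_{i'\in I^{c,y}}\alpha_{i'}\le Z_i-P_i\le s\sum_{i'\in I^{c,y}}\alpha_{i'}.\tag{7}$$

**Step 2: one round.** For $i,i'\in I_{k,y}$ we have $Z_i-Z_{i'}=P_i-P_{i'}$. If this difference exceeds a large constant $C_0$, Lemma A.2 gives $g_i\le g_{i'}/3$, so a step cannot increase it. Otherwise a step adds at most $h\le2$. Averaging preserves upper bounds, so the difference never exceeds $C_0+2$. Hence $g_i\asymp g_{i'}$.

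Each step of client $k$ thus increases $Z_i$ by an amount of order $(1+a)hg_i\asymp\lambda e^{-Z_i}$. This amount is bounded, so $e^{Z_i}$ increases by an amount of order $\lambda$. After $t$ local steps from the server model of round $q$,
$$Z_i-Z_i^{(q)}=\log\big(1+\vartheta\lambda te^{-Z_i^{(q)}}\big),\qquad\alpha_i-\alpha_i^{(q)}\asymp\frac{Z_i-Z_i^{(q)}}{1+a},\tag{8}$$
for some $\vartheta\in[1/C,C]$. Only client $k$ changes $\alpha_i$. So for each completed round, with an absolute constant $C_1$,
$$\frac1{C_1}\frac{\varphi(Z_i^{(q)})}{K(1+a)}\le\alpha_i^{(q+1)}-\alpha_i^{(q)}\le C_1\frac{\varphi(Z_i^{(q)})}{K(1+a)}.\tag{9}$$

**Step 3: comparison across clients.** Let $i,i'$ belong to the same class. We show by induction that $\alpha_i^{(q)}\le(3+C_1^2)\alpha_{i'}^{(q)}$.

If $\alpha_i^{(q)}\ge3\alpha_{i'}^{(q)}$, then (7) gives $P_i^{(q)}\ge P_{i'}^{(q)}$, and so $Z_i^{(q)}\ge Z_{i'}^{(q)}$. By (9), the next increment of $\alpha_i$ is at most $C_1^2$ times that of $\alpha_{i'}$, which preserves the claim. Otherwise, (9) gives
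$$\alpha_i^{(q+1)}\le3\alpha_{i'}^{(q)}+\frac{C_1\varphi(0)}{K(1+a)}\le3\alpha_{i'}^{(q)}+C_1^2\alpha_{i'}^{(1)}\le(3+C_1^2)\alpha_{i'}^{(q+1)}.$$

Put $v_q=(1+\chi_ka)\alpha_i^{(q)}$. Since $|I^{c,y}|\asymp\chi_k\bar n$, the comparison and (7) give $Z_i^{(q)}\asymp v_q$. Then (9) becomes
$$C^{-1}\theta_k\varphi(Cv_q)\le v_{q+1}-v_q\le C\theta_k\varphi(v_q/C).$$
Apply Lemma A.3(1) to $Cv_q$ and to $v_q/C$, and then Lemma A.3(2). This yields
$$Z_i^{(q)}\asymp H(\theta_kq),\qquad\alpha_i^{(q)}\asymp\rho_k(q):=\frac{H(\theta_kq)}{\theta_kK(1+a)}.\tag{10}$$

**Step 4: regularity.** The function $H$ is increasing and concave with $H(0)=0$, so $H(p)/p$ is nonincreasing. For $1\le q\le R$ it follows that
$$\frac{\log(1+\tau)}{K(1+a)}=\rho_k(1)\le\rho_k(q)\le B,\qquad\rho_{k'}(q)\le\frac{\theta_{\max}}{\theta_{k'}}\rho_k(q).$$
Consider the model of client $k$ after $q\ge1$ rounds and $t$ further steps. By (8) and (10),
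$$S\lesssim\bar n\sum_{k'}\rho_{k'}(q)+\frac{\bar n\log(1+\tau)}{1+a}\lesssim n\min\{B,\kappa\rho_k(q)\}.$$
Moreover, $\alpha_i\gtrsim\rho_k(q)$ for $i\in I_k$.

If $q=0$, then (8) gives $\alpha_i\asymp\log(1+\lambda t)/(1+a)\le KB$ for all $i\in I_k$, and all other masses vanish. In both cases $S\lesssim n\min\{B,\kappa\alpha_i\}$ for $i\in I_k$. Assumption 4.2(1) now gives regularity for large $A$.

This closes the induction. Equations (7) and (10) at $q=R$ prove the lemma. ∎

### B.2 Convergence analysis

*Proof of Theorem 4.3.* Let $x_q$ be the sequence of Lemma A.3 with $\theta=1/K$, and let $i\in I_k$. By (8), client $k$ increases $Z_i$ during a round by between $\varphi(Z_i^{(q)}+C)$ and $\varphi(Z_i^{(q)}-C)$. Other clients do not decrease $Z_i$ and do not change $P_i$. Since $P_i\le Z_i$,
$$Z_i^{(q+1)}\ge Z_i^{(q)}+\tfrac1K\varphi(Z_i^{(q)}+C),\qquad P_i^{(q+1)}\le P_i^{(q)}+\tfrac1K\varphi(P_i^{(q)}-C).$$
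Lemma A.3(1) gives $Z_i^{(R)}\ge x_R-C$ and $P_i^{(R)}\le x_R+C$. By (7), $Z_i^{(R)}\le(1+3\chi_ka)(x_R+C)$. Lemmas A.2 and A.3(3) finish the proof. ∎

Equation (10) also gives $L_{\mathcal S_k}(\overline{\mathbf W}^{(R)})\gtrsim e^{-Cz_k}$. A sufficiently small training loss therefore forces $z_k\ge1$.

### B.3 Population loss

*Proof of Theorem 4.4.* Let $c$ be the signal of client $k$. A test margin equals $\Gamma_{c,y}+yN(\boldsymbol\xi)$, where
$$N(\boldsymbol\xi)=\frac1m\sum_{j,r}j\sigma(\langle\mathbf w_{j,r},\boldsymbol\xi\rangle).$$

**Signal.** The quantity $\Gamma_{c,y}$ is nondecreasing in every $b_{c,j,r}$. By (2) and Lemma 5.1, each $b_{c,j,r}$ has increased by at most $C\gamma_k$. At least $m/3$ of the $b_{c,y,r}$ start positive, and these have increased by $s\sum_{i\in I^{c,y}}\alpha_i\gtrsim\gamma_k$. Hence $\Gamma_{c,y}-\Gamma^0_{c,y}\asymp\gamma_k$.

If $s\le1/\log d$, then $|\Gamma^0_{c,y}|\lesssim V$ by Lemma A.1(4). If $s>1/\log d$ and $z_k\ge1$, then $a\ge1$ and $\gamma_k\ge1/2$, while $|\Gamma^0_{c,y}|\le\beta\le C/A$. In either case,
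$$\gamma_k/C-CV\le\Gamma_{c,y}\le C(\gamma_k+V).\tag{11}$$

**Upper bound.** Lemmas A.1(1) and 5.1 give $\sigma_p^2\|\mathbf u_{j,r}\|^2\le2\sum_i\alpha_i^2/D\lesssim V^2$. Write $\boldsymbol\xi=\sigma_p\Pi\mathbf G$ with $\mathbf G$ standard Gaussian. The gradient of $N$ in $\mathbf G$ has norm at most
$$\sigma_p\sqrt{2/m}\,\|\mathbf W^0\|+2\sigma_p\max_{j,r}\|\mathbf u_{j,r}\|\lesssim V.$$
Also $\mathbb EN=\frac{\sigma_p}{m\sqrt{2\pi}}\sum_{j,r}j\|\Pi\mathbf w^0_{j,r}+\mathbf u_{j,r}\|$. This is $O(V)$ by Lemma A.1(4) and the triangle inequality. Gaussian concentration and (11) bound the test error by $Ce^{-Q_k/C}$.

**Lower bound.** Since $\sigma(x)-\sigma(-x)=x$, we have $N(\boldsymbol\xi)-N(-\boldsymbol\xi)=\langle\mathbf v,\boldsymbol\xi\rangle$, where
$$\mathbf v=\mathbf v^0+\sum_iy_i\pi_i\frac{\boldsymbol\xi_i}{\sigma_p^2D},\qquad\pi_i=\frac1m\sum_{j,r}\rho_{j,r,i}\ge P_i.\tag{12}$$
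The second Gram matrix in Lemma A.1(1) has least eigenvalue at least $1/2$. Thus
$$\sigma_p^2\|\mathbf v\|^2\ge\frac{\nu^2}m+\frac1{2D}\sum_i\pi_i^2\gtrsim V^2.$$
Let $t$ be the right side of (11). The label is uniform and $\boldsymbol\xi$ is symmetric, so
$$L^{0-1}_{\mathcal D_k}\ge\tfrac12\mathbb P(|N|>t)\ge\tfrac14\mathbb P(|\langle\mathbf v,\boldsymbol\xi\rangle|>2t)\ge\tfrac12\Phi\big(-C(\sqrt{Q_k}+1)\big).$$
The last expression is at least $C^{-1}e^{-CQ_k}$. ∎

## C Complete Proof for the Exact Learning Curves

Put $\zeta=M^{-3}$. By (7), (8) and (10), every model has $\alpha_i\lesssim M$ and $s\sum_{i\in I^{c,y}}\alpha_i\lesssim M$. Condition (5) then gives
$$\delta S\le X:=C\nu M^{-9/2},\qquad\beta+\lambda+X\lesssim\zeta.$$
For every $i$, the fraction of $r$ with $\langle\mathbf w^0_{y_i,r},\boldsymbol\xi_i\rangle\in[-X,0]$ is $O(M^{-9/2})$. This holds with probability tending to one, by Hoeffding's inequality conditional on the data.

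Filters starting below $-X$ never activate on $\boldsymbol\xi_i$, by (6). Those starting above $0$ have $\rho_{y_i,r,i}=\alpha_i$. Therefore every model satisfies
$$P_i=\alpha_i\big(\tfrac12+O(M^{-9/2})\big).\tag{13}$$

Let $\Delta_t(z)=\psi^{-1}(\psi(z)+t)-z$. It is increasing and concave in $t$, with $\Delta_0=0$. Moreover,
$$\partial_z\Delta_t=\frac{1+e^z}{1+e^{z+\Delta_t}}-1\in[-\min\{1,\Delta_t\},0].\tag{14}$$
Consequently $\Delta_{t(1+x)}(z+x')=(1+O(|x|+|x'|))\Delta_t(z)$ for small $x,x'$.

### C.1 Training loss

We argue by induction on the steps. The hypothesis is that, at each earlier step, $g_i\le2g_{i'}$ for all samples $i,i'$ of the acting client.

**Margins.** Under this hypothesis, the sums of $g_i$ over the two labels of a client differ by a factor of at most $4$. Then (2) and Lemma A.2 give
$$0\le s\sum_{i\in I^{c,y}}\alpha_i-\gamma^+_{c,y,r}\le4\gamma^-_{c,y,r}\lesssim\zeta.$$
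With (13) and Lemma A.2, all models up to the current one satisfy
$$y_if(\mathbf W,\mathbf x_i)=\frac{\alpha_i}2+s\sum_{i'\in I^{c,y}}\alpha_{i'}+O(\zeta)\qquad(i\in I^{c,y}).$$
For $i,i'\in I_{k,y}$, the inequality $\alpha_i-\alpha_{i'}>C\zeta$ therefore implies $g_i<g_{i'}$. One step adds at most $h\lesssim\zeta$, so $|\alpha_i-\alpha_{i'}|\lesssim\zeta$ throughout.

Fix $y$, let $\bar\alpha_k$ be the mean of $\alpha_i$ over $I_{k,y}$, and set
$$Y_k=\frac12\Big(\bar\alpha_k+a\sum_{k'\sim k}\bar\alpha_{k'}\Big).$$
By Lemma A.1(3), every margin in $I_{k,y}$ is $Y_k+O(\zeta)$. Since $|(\log g)'|\le1$, we get $g_i=(1+O(\zeta))g(Y_k)$. Summing increments gives $\alpha_i=(1+O(\zeta))\bar\alpha_k$.

**Local steps.** A step of client $k$ increases $Y_k$ by $(1+O(\zeta))\lambda g(Y_k)$. Since $\psi'=1/g$ and $\lambda\le\zeta$, it increases $\psi(Y_k)$ by $(1+O(\zeta))\lambda$. After $t$ steps,
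$$Y_k=Y_k^{(q)}+(1+O(\zeta))\Delta_{\lambda t}(Y_k^{(q)}).\tag{15}$$
For a completed round this gives
$$\bar\alpha_k^{(q+1)}-\bar\alpha_k^{(q)}=(1+O(\zeta))\frac{2\Delta_\tau(Y_k^{(q)})}{K(1+a)}.\tag{16}$$

**Averaging.** Hold $\Sigma=\sum_{k'\sim k}\bar\alpha_{k'}^{(q)}$ fixed. Up to an error of $O(\zeta)$ times the increment, (16) applies the same map to every client sharing this signal:
$$x\mapsto x+\frac2{K(1+a)}\Delta_\tau\Big(\frac{x+a\Sigma}2\Big).$$
This map is 1-Lipschitz by (14). Summing the errors over rounds gives $|\bar\alpha_k^{(q)}-\bar\alpha_{k'}^{(q)}|\lesssim\zeta(\bar\alpha_k^{(q)}+\bar\alpha_{k'}^{(q)})$ for $k'\sim k$.

Let $\bar Y_q$ be the mean of $Y_{k'}^{(q)}$ over $k'\sim k$. It equals $(1+\chi_ka)/2$ times the mean of the $\bar\alpha_{k'}^{(q)}$, and $Y_k^{(q)}=\bar Y_q+O(\zeta M)$. Averaging (16) gives
$$\bar Y_{q+1}=\bar Y_q+(1+O(\zeta M))\theta_k\Delta_\tau(\bar Y_q).$$
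Without the error term this is recursion (4), whose map is also 1-Lipschitz. Summing the errors again gives $|\bar Y_q-z_k^*(q)|\lesssim\zeta M\bar Y_q$. Thus
$$Y_k^{(q)}=z_k^*(q)+O(1/M),\qquad\alpha_i^{(q)}=(1+O(M^{-2}))\frac{2z_k^*(q)}{1+\chi_ka}.\tag{17}$$

**Closing the induction.** By (14), (15) and (17), every margin of client $k$ in its current model equals
$$z_k^*(q)+\Delta_{\lambda t}(z_k^*(q))+O(1/M).$$
The main term does not depend on the label. Hence
$$g_i/g_{i'}=1+O(1/M)\qquad(i,i'\in I_k),\tag{18}$$
which restores the hypothesis for large $d$. At $q=R$ and $t=0$, the margins are $z_k^*+O(1/M)$. Since $|(\log\ell)'|\le1$, the first claim of Theorem 4.5 follows. ∎

### C.2 Test error

**Signal.** Equations (2), (17), (18) and Lemma A.1(3) give $b_{c,j,r}=b^0_{c,j,r}+(1+o(1))\gamma_k^*$ for all $j,r$. Up to $o(\gamma_k^*)$, the quantity $\Gamma_{c,y}$ therefore equals
$$\frac1m\sum_r\big[\sigma(b^0_{c,y,r}+\gamma_k^*)-\sigma(-b^0_{c,-y,r}-\gamma_k^*)\big].$$
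This average has mean $\gamma_k^*$. By Gaussian concentration, its deviation is $O(\nu\sqrt{s\log d/m})$ for all $c,y$, with probability tending to one.

If $s\le1/\bar n$, the deviation is $o(V_*)$. Otherwise $\gamma_k^*\ge\bar nsM\nu\ge\sqrt sM\nu$, and the deviation is $o(\gamma_k^*)$. Hence
$$\Gamma_{c,y}=(1+o(1))\gamma_k^*+o(V_*).\tag{19}$$

**Linearizing the noise.** For $j=-y_i$, (6) shows that $\rho_{j,r,i}$ grows only while it is below $C\nu\sqrt{\log d}+X$. So $\rho_{j,r,i}\lesssim\sqrt M(\nu+h)=o(\rho_k^*)$. With (13) and (17), the coefficients in (12) satisfy $\pi_i=(1+o(1))\rho_k^*$ for $i\in I_k$.

Put $U^2=\bar n\sum_k\rho_k^{*2}/D$. Then $U\le2V_*$, and $U=o(\nu)$ by (5). Condition on the training run, and let
$$\omega_{j,r}=\langle\mathbf w^0_{j,r},\boldsymbol\xi\rangle,\qquad e_{j,r}=\langle\mathbf u_{j,r},\boldsymbol\xi\rangle.$$
These are jointly Gaussian. By Lemma A.1, each $\omega$ has variance $(1+o(1))\nu^2$, distinct $\omega$'s have covariance $o(\nu^2)$, and each $e$ has variance $O(U^2)$. For any $\omega$ and $e$,
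$$|\mathrm{Cov}(\omega,e)|\lesssim\frac{\nu\sqrt{\log d}}D\sum_i\alpha_i\lesssim\nu U\sqrt{\frac{n\log d}D}=o(\nu U).$$
Write
$$\sigma(\omega+e)=\sigma(\omega)+\tfrac12e+\tfrac12\operatorname{sgn}(\omega)e+\mathrm{rem},\qquad|\mathrm{rem}|\le|e|\,\mathbb 1(|\omega|\le|e|).$$
Cauchy-Schwarz and $U=o(\nu)$ give $\mathbb E|\mathrm{rem}|=o(U)$.

For two distinct filters, consider $U^{-2}\mathbb E[\operatorname{sgn}(\omega)\operatorname{sgn}(\omega')ee']$. It is a continuous function of the covariance matrix of $(\omega/\nu,\omega'/\nu,e/U,e'/U)$. That matrix ranges over a compact set on which the first two variances are bounded below. The function vanishes when $\omega$ is uncorrelated with the other three variables, so it is $o(1)$ uniformly.

The diagonal terms contribute $O(U^2/m)$. Therefore $m^{-1}\sum_{j,r}j\operatorname{sgn}(\omega_{j,r})e_{j,r}$ has second moment $o(U^2)$. Finally, replacing $\pi_i$ by $\rho_k^*$ in the linear term costs $o(U)$, by Lemma A.1(1). We obtain $\mathbb E_{\boldsymbol\xi}|N-T|=o(V_*)$, where
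$$T(\boldsymbol\xi)=\frac1m\sum_{j,r}j\sigma(\langle\mathbf w^0_{j,r},\boldsymbol\xi\rangle)+\sum_k\sum_{i\in I_k}\frac{y_i\rho_k^*\langle\boldsymbol\xi_i,\boldsymbol\xi\rangle}{2\sigma_p^2D}.$$

**Gaussian limit.** We use the second-moment argument of Diaconis & Freedman (1984). The function $T$ is defined for all data and initial weights, so we now take these under their unconditioned law.

Let $\boldsymbol\xi,\boldsymbol\xi'$ be independent test noises. With probability tending to one, their squared norms are $(1+o(1))\sigma_p^2D$ and their cosine is $o(1)$. Given such a pair, $(T(\boldsymbol\xi),T(\boldsymbol\xi'))$ is the sum of two independent parts:

- The first is an average of $m$ independent centered vectors with fourth moments $O(\nu^4)$. Its covariance is $(1-1/\pi)(\nu^2/m)(\mathbf I_2+o(1))$, because the ReLU of a standard Gaussian has variance $(1-1/\pi)/2$.
- The second is Gaussian with covariance $(U^2/4)(\mathbf I_2+o(1))$.

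By Lyapunov's theorem, the pair divided by $V_*$ converges to $\mathcal N(0,\mathbf I_2)$. So for each $t$, the random variable $\mathbb P_{\boldsymbol\xi}(T\le tV_*)$ has mean tending to $\Phi(t)$ and second moment tending to $\Phi(t)^2$. It converges to $\Phi(t)$ in probability, and monotonicity makes the convergence uniform in $t$.

The same then holds for $N$. Combining this with (19) and $L^{0-1}_{\mathcal D_k}=\frac12\sum_y\mathbb P_{\boldsymbol\xi}(yN<-\Gamma_{c,y})$ proves Theorem 4.5. ∎

## D Proofs of the Corollaries

*Proof of Corollary 4.6.* Here $s\le1/n\le1/\log d$ and $1/K\le\theta_k\le2/K$. Hence $\rho_k\asymp B$ and $\gamma_k\asymp\chi_kaB$. Substitute these in $Q_k$. ∎

*Proof of Corollary 4.7.* Take $R=4K\lceil\log\log(1/\epsilon)\rceil$ and $E=\lceil C'K/(\lambda\epsilon R)\rceil$. For small $\epsilon$ we have $R_0\le\lceil K\log\log(e+\tau)\rceil\le R/2$. Thus $\Lambda\ge C'/(2\epsilon)$, which suffices for large $C'$.

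Conversely, suppose the loss is at most $\epsilon$ and $Ka\log(1/\epsilon)\le1$. Theorem 4.3 gives $\Lambda\gtrsim1/\epsilon$. With $p=R/K$, Lemma A.3 gives $\Lambda\lesssim1+p\tau$. So $p\tau\gtrsim1/\epsilon$, which is the bound on steps.

Now suppose also that $p\tau\le C''/\epsilon$ and $p\le\frac13\log\log(1/\epsilon)$. For small $\epsilon$,
$$\log(1+\tau)\ge\tfrac12\log(1/\epsilon),\qquad(1-1/K)^R\ge4^{-p}\ge\log^{-1/2}(1/\epsilon).$$
Hence $R<R_0$, and
$$\log\Lambda\le(1-4^{-p})\big[\log(1/\epsilon)+\log(1+C''/p)\big]\le\log(1/\epsilon)-\sqrt{\log(1/\epsilon)}+2C''.$$
This contradicts $\Lambda\gtrsim1/\epsilon$ once $\epsilon$ is small in terms of $C''$. ∎

*Proof of Corollary 4.8.* Here $\kappa\le2$, $B\lesssim\log K$ and $s\le1/\log d$. So Assumption 4.2 holds for large $K$, and Theorem 4.4 applies to client 1.

We have $\theta_1=1/K$, and $\theta_k\asymp a$ for $k\ge2$. Since $\theta_kR\le K\le\tau$,
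$$\rho_1\asymp\frac RK\log(1+\tau),\qquad\rho_k\asymp\frac{\min\{1,aR\}\log(1+\tau)}{Ka}\asymp\frac{\rho_1}{\max\{1,aR\}}\quad(k\ge2).$$
As $aR\le K^{1/4}$ and $\nu^2\le d^{-3}$, the clients $k\ge2$ dominate $V^2$. Therefore
$$Q_1\asymp\frac{a^2d}n\max\{1,aR\}^2\asymp\Big(\frac{\max\{K^{3/4},R\}}{R_*}\Big)^2.$$
Theorem 4.4 gives items 1 and 2. For item 3, the inequality $1-(1-1/K)^R\ge R/(2K)$ gives $\Lambda\ge K$, and Theorem 4.3 applies. ∎
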